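\documentclass{amsart}
\usepackage{a4wide}
\usepackage{amssymb}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem*{xrem}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\jx}{\langle x\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Portfolio problems with rough and unbounded coefficients]{The parabolic equation for portfolio problems with rough and unbounded coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the semilinear parabolic equation of finite horizon consumption--investment problems in stochastic factor models. Zawisza constructed a classical solution with bounded gradient when the coefficients are Lipschitz, the potential is bounded and the terminal value lies between two positive constants. We allow a potential of quadratic growth and of either sign, a terminal value which may vanish or be unbounded, and locally H\"older coefficients, of which only the diffusion matrix is uniformly continuous. Up to the explosion time there is exactly one positive solution, and its logarithmic gradient grows at most linearly, which is the optimal rate. The main tool is a local estimate of Hamilton type which involves no spatial derivative of the coefficients. We also treat degenerate factors on arbitrary domains. There, for a potential bounded from above, no growth condition is needed and the gradient bound does not depend on the horizon.
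\end{abstract}

\maketitle

\section{Introduction}

In a stochastic factor model with homothetic preferences, the value function is determined by a positive function $G$ of the factor and of time. The optimal portfolio is the sum of a myopic term and a hedging term proportional to $D_xG/G$. One therefore wants a classical solution of the equation for $G$, together with a global bound on its logarithmic gradient.

Zawisza \cite{Zawisza} observed that a single equation, \eqref{maineq} below, covers time additive and Epstein--Zin utilities, indifference pricing and quadratic hedging. Extending Kraft et al.\ \cite{Kraft}, he proved in \cite[Theorem 4.1]{Zawisza} that it has a bounded classical solution with bounded gradient. His coefficients are globally Lipschitz and his potential is bounded. The potential contains the squared market price of risk, so even the model of Kim and Omberg \cite{Kim} is excluded.

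Unbounded models with smooth coefficients were studied by Nagai \cite{Nagai}, Hata \cite{Hata} and Hata et al.\ \cite{HNS}. Gradient bounds in that line of work come from differentiating the equation in space, as in Bensoussan et al.\ \cite{BFN}. Robertson and Xing \cite{RX} treat general state spaces, with differentiable coefficients and without the consumption term, and Xing \cite{Xing} solves Epstein--Zin problems by backward equations. For related HJB equations, linear growth of the gradient was obtained by Ito \cite{Ito} for a confining drift and by Richou \cite{Richou} for additive noise and locally Lipschitz data. Porretta and Priola \cite{PP} need very little regularity, and Chaintron \cite{Chaintron} admits unbounded Lipschitz potentials. Their global estimates concern solutions whose oscillation on unit balls is bounded, and $\log G$ loses this property when the potential is quadratic.

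For the heat equation on a manifold, $|D_xG|/G$ is controlled by $\log(\sup G/G)$. This is due to Hamilton \cite{Hamilton}; it was localized by Souplet and Zhang \cite{SZ} and put in optimal form by Chabi and Souplet \cite{CS}. These results require a curvature bound. For logarithmic gradient bounds for other linear equations see Sirakov and Souplet \cite{SS} and Long and Zhao \cite{LZ}. Under stochastic correlation, however, no power transform removes the quadratic gradient term from our equation.

We prove an estimate of this type for the nonlinear equation, without differentiating in space. As for first order Hamilton--Jacobi equations (see Barles and Chasseigne \cite{BC}), we first bound the time derivative of $\log G$. The usual maximum principle argument does not close, because the favourable term $|D_x\log G|^2$ may vanish at the point where the time derivative touches its barrier. We show that this term is nevertheless large on a fixed portion of a small cylinder below that point, and we conclude by the weak Harnack inequality. To our knowledge this step is new. It leads to the first two items of the following summary.
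\begin{enumerate}
\item The local estimate (Proposition \ref{key}) holds for every positive solution. Its constant involves no modulus of continuity other than that of the diffusion matrix.
\item Theorem \ref{main} contains \cite[Theorem 4.1]{Zawisza}. It gives the optimal linear bound on $D_xG/G$ for quadratic potentials of either sign, for every horizon below the explosion time, even if the terminal value vanishes. The drift, the potential and the correlation may oscillate arbitrarily fast at infinity.
\item The solution is unique among all positive solutions.
\item Theorem \ref{domain} bounds the hedging term pointwise by the local size of the coefficients, for degenerate factors on arbitrary domains.
\end{enumerate}
Our results concern the equation; we do not carry out verification arguments for particular markets.

Section 2 presents the equation and two changes of the unknown. Section 3 contains the local estimates. The main theorem and examples showing its sharpness are in Section 4. General domains and time dependent coefficients are treated in Section 5.

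\section{The equation}

We write $D=D_x$, $\jx=(1+|x|^2)^{1/2}$, and $N[\xi]=\xi^*N\xi$ for a symmetric matrix $N$. For $k\in\R$ and $\theta\ge0$ consider
\begin{equation}\label{maineq}
G_t+\frac12\Tr(\Sigma(x)D^2G)+\frac{A(x)[DG]}{2G}+b^*(x)DG+\theta(1-k)G^k+h(x)G=0,\qquad G(\cdot,T)=\beta .
\end{equation}
A \emph{positive solution} is a solution in $C^{2,1}(\R^n\times[0,T))\cap C(\R^n\times[0,T])$ which is positive for $t<T$. Put $Q=\Sigma+A$. Our assumptions are as follows.

\smallskip
{\it (B1)} The functions $\Sigma,A,b,h$ are locally H\"older continuous. The matrices $\Sigma,A$ are symmetric, $\Sigma$ is uniformly continuous, and for some $\Lambda\ge1$
\begin{equation}\label{ell}
\Lambda^{-1}I\le\Sigma\le\Lambda I,\qquad \Lambda^{-1}I\le Q\le\Lambda I .
\end{equation}

{\it (B2)} For some $L>0$ we have $|b(x)|\le L\jx$ and $|h(x)|\le L\jx^2$.

{\it (B3)} The function $\beta$ is continuous, $0\le\beta\le e^{L\jx^2}$, and either $\beta\not\equiv0$ or $\theta(1-k)>0$.
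\smallskip

In \cite{Zawisza} all the data are globally Lipschitz, $\Sigma,A,h,\log\beta$ are bounded, and $\Sigma$ and $\mu\Sigma+A$ are uniformly positive definite for some $\mu\in[0,1)$. These conditions imply {\it (B1)--(B3)}.

As an example, let the factor follow $dX=g\,dt+a_1dW^1+a_2dW^2$, where $W^1$ drives the assets. Let $\lambda(x)$ be the market price of risk and $r(x)$ the interest rate. The utility $c^\gamma/\gamma$, $0\ne\gamma<1$, leads to \eqref{maineq} with $k=\gamma/(\gamma-1)$, $\theta=(1-\gamma)^2$ and
\[
\Sigma=a_1a_1^*+a_2a_2^*,\quad Q=\frac{a_1a_1^*}{1-\gamma}+a_2a_2^*,\quad b=g+\frac{\gamma a_1\lambda}{1-\gamma},\quad h=\frac{\gamma|\lambda|^2}{2(1-\gamma)}+\gamma r .
\]
Thus $Q$ is always comparable with $\Sigma$, and {\it (B2)} allows $\lambda$ to grow linearly. The candidate optimal exposure to $W^1$ is $(\lambda+a_1^*DG/G)/(1-\gamma)$. The case $\beta\equiv0$ is the problem without bequest.

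We work with $u(x,\tau)=\log G(x,T-\tau)$, which solves
\begin{equation}\label{ueq}
u_\tau=\cH u+f(u),
\end{equation}
where
\[
\cH u=\tfrac12\Tr(\Sigma D^2u)+\tfrac12Q[Du]+b^*Du+h,\qquad f(u)=\theta(1-k)e^{(k-1)u}.
\]
The function $f$ is nonincreasing for every $k$. Hence the elementary comparison principle holds for $C^{2,1}$ sub- and supersolutions of \eqref{ueq} on bounded domains.

Let $U_a$ solve $U'=f(U)$, $U(0)=a$. Then $e^{(1-k)U_a(\tau)}=e^{(1-k)a}+\theta(1-k)^2\tau$. This formula and the monotonicity of $f$ give
\begin{equation}\label{ode}
|U_a(\tau)|\le|a|+|f(0)|\tau,\qquad |U_a-U_{a'}|\le|a-a'|,\qquad |f(U_a(\tau))|\le C(k)/\tau .
\end{equation}

On unbounded domains we combine the power transform of \cite{Zariphopoulou,Zawisza} with convexity, in the spirit of Da Lio and Ley \cite{DL}.

\begin{lem}\label{power}
Let $E\subset\R^n$ be open and let $Q\ge\mu\Sigma\ge0$ on $E$ for some $\mu>0$. Let $u_1,u_2$ solve \eqref{ueq} in $E\times(0,T]$, and suppose that $e^{u_1},e^{u_2}$ extend continuously to $\tau=0$ with the same values. Suppose that $\Phi\in C^{2,1}(E\times[0,T])$ satisfies $\Phi_\tau\ge\cH\Phi$, and that $u_2-\Phi\to-\infty$, uniformly in $\tau$, as $x$ leaves the compact subsets of $E$. Then $u_2\le u_1$.
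\end{lem}

\begin{proof}
If $k<1$, decrease $\mu$ so that $\mu\le1-k$. In terms of $F=e^{\mu u}$, equation \eqref{ueq} reads
\[
F_\tau=\frac12\Tr(\Sigma D^2F)+\frac{(Q-\mu\Sigma)[DF]}{2\mu F}+b^*DF+\mu hF+\mu\theta(1-k)F^{1+(k-1)/\mu}.
\]
The second term on the right is subadditive in $(F,DF)$ and the last one is nonincreasing in $F$. Therefore $\mu^{-1}\log(e^{\mu u_1}+\eps e^{\mu\Phi})$ is a supersolution of \eqref{ueq} for each $\eps>0$. It dominates $u_2$ at $\tau=0$ and for $x$ outside a compact set, hence everywhere. Let $\eps\to0$.
\end{proof}

\section{Local estimates}

In this section the coefficients are continuous and may depend on $\tau$. Fix $\Lambda$ and a nondecreasing modulus of continuity $\omega$. We say that the coefficients have \emph{size $K$} on a set if \eqref{ell} holds there and
\[
|b|\le K,\qquad |h|\le K^2,\qquad |\Sigma(x,\tau)-\Sigma(y,\tau)|\le\omega(K|x-y|).
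\]
The function $u(x_0+ry,\tau_0+r^2s)$ then solves an equation of the form \eqref{ueq}, with coefficients of size $rK$ and with $r^2\theta$ in place of $\theta$. The constants $C,c>0$ below depend on $n,\Lambda,\omega,k$, and on $M$ when it occurs in the statement. They do not depend on $\theta$, so all statements can be rescaled.

Write $P_r(x,\tau)=B_r(x)\times(\tau-r^2,\tau]$, $P_r=P_r(0,0)$, $p=2n+4$ and $\cT z=z_\tau-\frac12\Tr(\Sigma D^2z)$. Let $\cL=\cT-b_1^*D-h_1$, where $\Sigma$ has size $1$ and $b_1,h_1$ are measurable and bounded by $M$. For $0<r<R\le1$ and $z\in C^{2,1}(P_R)$ the following facts hold, with constants depending also on the radii.
\begin{enumerate}[(L1)]
\item If $z\in C(\overline{P_R})$, $\cL z\ge-g$ and $z\ge0$ on the parabolic boundary, then $z\ge-C\|g\|_{L^p(P_R)}$.
\item There is $q>0$ with the following property. If $z\ge0$, $\cL z\ge-g$, $P_\rho(y,s)\subset P_r$, $(x,\tau)\in P_r$ and $\tau\ge s+\rho^2$, then $\|z\|_{L^q(P_\rho(y,s))}\le C(z(x,\tau)+\|g\|_{L^p(P_R)})$.
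\item If $z\ge0$ and $\cL z\le0$, then $z(0,0)\le C(q)\|z\|_{L^q(P_R)}$ for every $q>0$.
\item $\|z\|_{W^{2,1}_p(P_r)}\le C(\|z\|_{L^p(P_R)}+\|\cL z\|_{L^p(P_R)})$. As $p>n+2$, the left side controls H\"older norms of $z$ and $Dz$ in $P_r$.
\end{enumerate}
The first three are Krylov's maximum principle, the weak Harnack inequality of Krylov and Safonov, and the local maximum principle; see \cite[Chapter VII]{Lieberman}. For (L4), which needs no regularity in time, see \cite[Chapter 5]{Krylov}. The next four lemmas follow from these facts by standard techniques. The first one uses a barrier of Keller--Osserman type.

\begin{lem}\label{harnack}
Let $u$ solve \eqref{ueq} in $P_1$ with coefficients of size $1$. Then
\begin{enumerate}[(a)]
\item $|f(u)|\le C$ in $P_{7/8}$;
\item $u(y,s)\le u(x,\tau)+C$ for all $(y,s),(x,\tau)\in\overline{P_{1/2}}$ with $\tau-s\ge1/8$.
\end{enumerate}
\end{lem}

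\begin{proof}
(a) We may assume $\theta(1-k)\ne0$, and by scaling it suffices to treat the origin. Let $\zeta=\frac12+\tau-|x|^2$ and $V=a+\frac2{1-k}\log\zeta$ on $\{\zeta>0,\ \tau\le0\}$. Then $|V_\tau-\cH V|\le C_0\zeta^{-2}$ and $f(V)=f(a)\zeta^{-2}$. Choose $a$ with $|f(a)|=C_0$. If $k<1$, then $V$ is a subsolution which tends to $-\infty$ as $\zeta\to0$, so $u\ge V$. If $k>1$, it is a supersolution which tends to $+\infty$, so $u\le V$. In both cases $|f(u(0,0))|\le4C_0$.

(b) With $b_1=b$ and $h_1=\mu(h+f(u))$ we have $\cL e^{\mu u}=\frac\mu2e^{\mu u}(Q-\mu\Sigma)[Du]$. This is nonnegative for $\mu=\Lambda^{-2}$ and nonpositive for $\mu=\Lambda^2$. Apply (L2) in $P_{7/8}$ with the first value, and (L3) in $P_{1/8}(y,s)$ with the second. With $q'=q\Lambda^{-2}$ we get
\[
e^{u(y,s)}\le C\|e^u\|_{L^{q'}(P_{1/8}(y,s))}\le Ce^{u(x,\tau)}.\qedhere
\]
\end{proof}

Suppose that $u$ solves \eqref{ueq} in $B_{R+1}\times(0,T]$ with coefficients of size $K\ge1$. Then
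\begin{equation}\label{chain}
u(y,s)\le u(x,\tau)+C\Big(1+\frac{|x-y|^2}{\tau-s}+K^2(\tau-s)\Big),\qquad x,y\in B_R,\quad s<\tau\le\min(2s,T).
\end{equation}
Indeed, let $N$ be the least integer exceeding four times the bracket. Cut the segment between the two points into $N$ equal parts, and apply (b) to each part at the scale $r=2\sqrt{(\tau-s)/N}$.

\begin{lem}\label{bounded}
Let $\Sigma$ have size $1$ and let $0<\eps\le M$. If $z\in C^{2,1}(P_1)$ satisfies $|z|\le\eps$ and $|\cT z|\le M(|Dz|^2+|Dz|)+\eps$, then $\|z\|_{W^{2,1}_p(P_{1/2})}\le C\eps$.
\end{lem}

\begin{proof}
On a cylinder $P_\rho(X)\subset P_1$ put $z_1=z-\inf z$ and $z_2=\sup z-z$. For $\mu=4M\Lambda$, the functions $1-e^{-\mu z_i}$ are comparable with $z_i$ and satisfy $\cT(1-e^{-\mu z_i})\ge-C$. On any given subcylinder, one of the $z_i$ is at least $\frac12\osc_{P_\rho(X)}z$ on half of the measure. So (L2) gives $\osc_{P_{\rho/4}(X)}z\le(1-c)\osc_{P_\rho(X)}z+C\rho^2$. Iterating, we find $\alpha>0$ such that $\osc_{P_\rho(X)}z\le C\rho^\alpha$ for $X\in P_{3/4}$ and $\rho\le1/4$.

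Let $d(x,\tau)=\frac34-\max(|x|,|\tau|^{1/2})$, and let $N=\max_{\overline{P_{3/4}}}d|Dz|$ be attained at $X$. Suppose that $N\ge4$, and put $r=1/|Dz(X)|=d(X)/N$. On $P_r(X)$ we have $d\ge d(X)/2$, so $|Dz|\le2/r$ and $|\cT z|\le Cr^{-2}$. For $\delta\in(0,1)$, (L4) applied to $z-z(X)$ on $P_{\delta r}(X)$ yields
\[
\delta=\delta r|Dz(X)|\le C(r^\alpha+\delta^2).
\]
Fixing a small $\delta$ we get $r\ge c$, and so $N\le C$. Thus $|Dz|\le C$ in $P_{5/8}$. In that cylinder $|\cT z-b_1^*Dz|\le\eps$ for some measurable $b_1$ with $|b_1|\le C$, and (L4) completes the proof.
\end{proof}

\begin{lem}\label{increment}
Let $u$ solve \eqref{ueq} in $P_1$ with coefficients of size $1$. Suppose that $u(x,\tau)-u(x,s)\le M$ for $x\in B_1$ and $-1<s\le\tau\le0$. Then $\|u-u(0,0)\|_{W^{2,1}_p(P_{1/8})}\le C$.
\end{lem}

\begin{proof}
For $(x,\tau)\in P_{1/4}$, Lemma \ref{harnack}(b) gives
\[
u(x,\tau)\le u(x,-\tfrac14)+M\le u(0,0)+C,\qquad u(0,0)\le u(0,-\tfrac14)+M\le u(x,\tau)+C .
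\]
By Lemma \ref{harnack}(a) we may now apply Lemma \ref{bounded} to $u-u(0,0)$ on $P_{1/4}$.
\end{proof}

\begin{lem}\label{layer}
Let $u\in C(\overline{B_1}\times[0,S])$ solve \eqref{ueq} in $B_1\times(0,S]$ with coefficients of size $1$.
\begin{enumerate}[(a)]
\item If $u(\cdot,0)\ge a$, then $u\ge U_a(\tau)+2\Lambda^2\log(1-|x|^2)-C\tau$.
\item If $S\le1$, $u(\cdot,0)$ is $M$-Lipschitz and $u\le U_a+M$ for $a=u(0,0)$, then $|Du(0,S)|\le C$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) For $\zeta=1-|x|^2$ we have $\cH(2\Lambda^2\log\zeta)\ge4\Lambda^3|x|^2\zeta^{-2}-C\zeta^{-1}\ge-C$. Since $f$ is nonincreasing, the claimed lower bound is a subsolution.

(b) Let $z=u-U_a$. By (a) and \eqref{ode}, $|z|\le C$ on $\overline{B_{1/2}}\times[0,S]$. We have $z_\tau=\cH z+f(u)-f(U_a)$, and $z\,(f(u)-f(U_a))\le0$. Hence $F_\pm=e^{\pm\Lambda^2z}-1$ satisfies $\cT F_\pm-b^*DF_\pm\le C$ at the points of $B_{1/2}\times(0,S]$ where it is positive. On the parabolic boundary of this cylinder $F_\pm\le C|x|$. Comparison with $C_1\sqrt{S+|x|^2}+C_2\tau/\sqrt S$ shows that $|z|\le Cr$ in $P_r(0,S)$, where $r=\sqrt S/2$. There, by \eqref{ode},
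\[
|f(u)-f(U_a)|=|f(U_a)|\,|e^{(k-1)z}-1|\le C/r .
\]
Lemma \ref{bounded}, applied to $z(ry,S+r^2s)$ with $\eps=Cr$, gives $r|Du(0,S)|\le Cr$.
\end{proof}

We now prove the central estimate. The barrier, a square of $\log(\sup G/G)$ divided by a cutoff, is modelled on \cite{SZ}.

\begin{prop}\label{key}
Let $u$ solve \eqref{ueq} in $B_R\times(-S,0]$ with coefficients of size $K$. Assume that the coefficients and their $\tau$-derivatives are locally H\"older continuous, and that
\begin{equation}\label{time}
|\Sigma_\tau|+|Q_\tau|+K^{-1}|b_\tau|+K^{-2}|h_\tau|\le M/S .
\end{equation}
If $m=1+\sup u-u(0,0)$ is finite, then
\begin{equation}\label{keyest}
|Du(0,0)|^2+|u_\tau(0,0)|\le C\Big(K^2+\frac mS+\frac{m^2}{R^2}\Big).
\end{equation}
\end{prop}

\begin{proof}
Rescale by the factor $\frac12(K^2+m/S+m^2/R^2)^{-1/2}$. The equation then holds in $B_{2m}\times(-4m,0]$, the coefficients have size $1$, and their $\tau$-derivatives are at most $M/m$. We must bound the left side of \eqref{keyest} by a constant independent of $m$.

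\smallskip
{\bf Step 1.} \emph{The barrier.} Put
\[
\eta=1+\frac\tau m-\frac{|x|^2}{m^2},\qquad v=u(0,0)-u+(1+8\Lambda^2)m,\qquad \psi=\Big(\frac v{m\eta}\Big)^2,
\]
and $\Omega=\{\eta>0,\ \tau\le0\}$. In $\Omega$ we have $v\ge8\Lambda^2m$ and $\psi\ge1$. By Lemma \ref{harnack}(a), $|f(u)|+|f'(u)|\le C$ there. Let $\cL_0=\cT-(b+QDu)^*D$. Interior Schauder estimates, applied to $u$ and then to its backward difference quotients in $\tau$, show that $w=u_\tau$ is of class $C^{2,1}$, and
\begin{equation}\label{weq}
\cL_0w-f'(u)w=g,\qquad |g|\le\frac Cm\big(|D^2u|+|Du|^2+1\big).
\end{equation}
Next, $\cL_0v=\frac12Q[Du]-h-f(u)$, $|D\eta|\le2/m$ and $|\cL_0\eta|\le C(1+|Du|)/m$. Therefore
\begin{align}
\frac v\psi\,\cL_0\psi&=2\cL_0v-\frac{2v}\eta\cL_0\eta-\frac{\Sigma[Dv]}v+\frac{4\,Dv^*\Sigma D\eta}\eta-\frac{3v\,\Sigma[D\eta]}{\eta^2}\notag\\
&\ge\frac7{8\Lambda}|Du|^2-C\sqrt\psi\,|Du|-C\psi\ \ge\ \frac1{2\Lambda}|Du|^2-C\psi .\label{barrier}
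\end{align}
Define $N=\max(1,\sup_\Omega w/\psi)$. It is finite because $w$ is continuous on the compact set $\overline\Omega$. No constant below depends on $N$.

\smallskip
{\bf Step 2.} \emph{Regularity at the scale $(N\psi)^{-1/2}$.} Fix $X=(x_0,\tau_0)\in\Omega$ and put
\[
r=(N\psi(X))^{-1/2}\le\frac{\eta(X)}{8\sqrt N}.
\]
On $P_r(X)$ we have $|\eta-\eta(X)|\le4r\le\eta(X)/2$. Hence $P_r(X)\subset\Omega$, and
\begin{equation}\label{wv}
w\le N\psi\le4r^{-2}\,v^2/v(X)^2\qquad\text{in }P_r(X).
\end{equation}
Since $(1/v)_\tau=w/v^2$, integration along the axis $x=x_0$ of this cylinder gives
\[
\frac1v\ge\frac1{v(X)}-\frac4{v(X)^2}\ge\frac1{2v(X)} .
\]
So $w\le16r^{-2}$ on the axis, and $u(x_0,\tau_0-r^2/4)\ge u(X)-4$. Lemma \ref{harnack}(b) then gives $u\ge u(X)-C$ in $P_{r/4}(X)$. In that cylinder $v\le Cv(X)$, and so $w\le Cr^{-2}$ by \eqref{wv}. Lemma \ref{increment} now shows that
\begin{equation}\label{tildeu}
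\tilde u(y,s)=u(x_0+ry,\tau_0+r^2s)-u(X)\quad\text{satisfies}\quad\|\tilde u\|_{W^{2,1}_p(P_{1/32})}\le C .
\end{equation}
Let $\cL$ be the operator $r^2(\cL_0-f'(u))$, written in the variables $(y,s)$. Its drift is $rb+QD\tilde u$, so its coefficients are bounded by $C$ in $P_{1/32}$. Put $\tilde w=\tilde u_s=r^2w$. From \eqref{weq}, \eqref{tildeu} and $v\ge m$ we obtain
\begin{equation}\label{tildew}
\|\cL\tilde w\|_{L^p(P_{1/32})}\le\frac{Cr^2}m\le\frac C{Nv(X)} .
\end{equation}
By \eqref{tildeu}, \eqref{tildew} and (L4), the H\"older norms of $D\tilde u$ and $\tilde w$ in $P_{1/64}$ are at most $C$. In particular $|Du(X)|^2+|w(X)|\le CN\psi(X)$. As $\psi(0,0)=(1+8\Lambda^2)^2$, it remains to prove that $N\le C$.

\smallskip
{\bf Step 3.} \emph{The gradient is large near a contact point.} We may assume that $N>1$. Since $\psi\to\infty$ as $\eta\to0$, there is $X\in\Omega$ with $w(X)=N\psi(X)$. We use Step 2 at this point. As $r^2\le1/N$, we may also assume that $r^2|h+f(u)|\le1/4$ in $\Omega$, for otherwise $N\le C$.

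We have $\tilde w(0,0)=1$, so $\tilde w\ge1/2$ in $P_\rho$ for some $\rho\in[c,1/64]$. Put $s_1=-\rho^2/2$ and $\eps=1/(12n\Lambda)$. Let $y_1$ maximize $\tilde u(y,s_1)-\eps|y|^2$ over $|y|\le\rho/2$. If $y_1$ were an interior point, then $|D\tilde u|\le\eps$ and $D^2\tilde u\le2\eps I$ at $(y_1,s_1)$, and the equation would give
\[
\tilde w(y_1,s_1)\le n\Lambda\eps+\tfrac12\Lambda\eps^2+\eps+\tfrac14<\tfrac12 .
\]
Hence $|y_1|=\rho/2$, and the radial derivative of $\tilde u$ at $(y_1,s_1)$ is at least $\eps\rho$. By the H\"older bound on $D\tilde u$, there is $\rho'\in[c,\rho/4]$ such that
\begin{equation}\label{nondeg}
|D\tilde u|\ge c\qquad\text{in }P'=P_{\rho'}(y_1,s_1)\subset P_\rho .
\end{equation}

\smallskip
{\bf Step 4.} \emph{Conclusion.} Consider $z=v(X)r^2(N\psi-w)$ as a function of $(y,s)\in P_{1/32}$. It is nonnegative, and $z(0,0)=0$. By \eqref{barrier} and $f'\le0$,
\[
\cL z\ge\frac{v(X)}v\,\frac\psi{\psi(X)}\Big(\frac{|D\tilde u|^2}{2\Lambda}-\frac CN\,\frac\psi{\psi(X)}\Big)-v(X)\,\cL\tilde w .
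\]
We have $v\ge1$ and $|v-v(X)|=|\tilde u|\le C$, so the ratios $v/v(X)$ and $\psi/\psi(X)$ lie in $[1/C,C]$. Together with \eqref{tildew} this gives
\[
\cL z\ge c|D\tilde u|^2-g_1,\qquad\|g_1\|_{L^p(P_{1/32})}\le C/N .
\]
Since $z(0,0)=0$, (L2) yields $\|z\|_{L^q(P')}\le C/N$.

On the other hand, let $\chi\ge0$ be a small multiple of a standard bump function supported in the interior of $P'$. By \eqref{nondeg} we can choose it so that $\cL(z-\chi)\ge-g_1$ in $P'$, while $\chi\ge c$ on a set of measure at least $c$. By (L1), $z\ge c-C/N$ on that set. The two bounds on $z$ are compatible only if $N\le C$.
\end{proof}

\begin{xrem}
Condition \eqref{time} cannot be omitted. (For the corresponding phenomenon in first order equations see \cite{CC}.) For $v\in\R$ and $s>0$ put $\rho=(v^2+s)^{1/2}$, $\xi=v/\rho$ and $Y(v,s)=\rho^{3/2}+2v\rho^{1/2}$. Then
\[
Y_s=\rho^{-1/2}\big(\tfrac34+\tfrac12\xi\big),\qquad Y_v=\rho^{1/2}\big(2+\tfrac32\xi+\xi^2\big)\ge|v|^{1/2},\qquad \tfrac13\le Y_sY_v\le6 .
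\]
For $\eps\in(0,1)$ define $v(x,\tau)$, $\tau\le0$, by $Y(v,\eps-\tau)=x+\eps^{3/4}$. This function is smooth, it is bounded in $P_1$ uniformly in $\eps$, and $v_\tau=Y_sY_v\,v_x^2$. Hence $u=Nv(x/N,\tau/N)$ solves \eqref{ueq} in $B_N\times(-N,0]$ with $n=1$, $\Sigma=1$, $Q=2Y_sY_v$, $b=\theta=0$ and $h=-u_{xx}/2$. For large $N$ we have $|h|\le1$, and $m\le CN$. So the right side of \eqref{keyest} is bounded uniformly in $\eps$, whereas $u_x(0,0)=\eps^{-1/4}/2$.
\end{xrem}

The last lemma of this section constructs solutions.

\begin{lem}\label{exist}
Let $E\subset\R^n$ be a domain. Let the coefficients be locally H\"older continuous on $E\times[0,T]$, with $\Sigma$ and $Q$ positive definite at every point.
\begin{enumerate}[(a)]
\item If $O\Subset E$ is a smooth domain and $\varphi\in C(\overline O)$, then \eqref{ueq} has a solution in $O\times(0,T]$ which is continuous on the closure and equals $\varphi(x)$ on the parabolic boundary.
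\item Let $u_j$ be such solutions for domains $O_j\uparrow E$ and data with $e^{\varphi_j}\to\beta$ locally uniformly. Suppose that, as $j\to\infty$, they stay bounded above on compact subsets of $E\times[0,T]$ and bounded below on compact subsets of $E\times(0,T]$. Then a subsequence converges to a solution $u$ in $E\times(0,T]$, and $e^u$ extends continuously to $\tau=0$ with value $\beta$.
\end{enumerate}
\end{lem}

\begin{proof}
In this proof constants may depend on local norms of the data.

(a) Let $M=\sup|\varphi|+1+T(\sup_{O\times[0,T]}|h|+|f(0)|)$. Replace $Q[\xi]$ by $Q[\xi]/(1+|\xi|^2/i)$, extend $f$ by constants outside $[-M,M]$, and replace $\varphi$ by a smooth function within distance $1/i$. The nonlinear terms are now bounded and Lipschitz. Linear $W^{2,1}_p$ theory and Schauder's fixed point theorem give a solution $u^i$, classical in the interior, and $|u^i|\le M$ by comparison. By Lemma \ref{bounded} and interior Schauder estimates, a subsequence converges locally in $C^{2,1}$ to a solution $u$.

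For large $\mu$ we have $\cT e^{\pm\mu u^i}\le C$, uniformly in $i$. Hence $e^{\pm\mu u}\le z_\pm$, where $z_\pm$ solves the linear problem $\cT z_\pm=C$ with continuous boundary values $e^{\pm\mu\varphi}$. So $u$ attains its boundary values.

(b) Interior convergence follows as in (a). Fix $x_0\in E$. For large $\mu\ge1-k$, the upper bound on $u_j$ gives $\cT e^{\mu u_j}\le C$ for $x$ near $x_0$. Comparison with $\beta(x_0)^\mu+\eps+C_\eps|x-x_0|^2+C'_\eps\tau$ shows that $\limsup e^u\le\beta(x_0)$ at $(x_0,0)$. If $\beta(x_0)>0$, Lemma \ref{layer}(a) on small balls around $x_0$ gives $\liminf e^u\ge\beta(x_0)$.
\end{proof}

\section{Main theorem}

\begin{thm}\label{main}
Assume {\it (B1)--(B3)}. There is $T^*\in(0,\infty]$ such that \eqref{maineq} has exactly one positive solution $G$ if $T<T^*$, and none if $T>T^*$. We have $T^*=\infty$ if $h^++\log^+\beta=o(|x|^2)$ at infinity, and also if $\theta(k-1)>0$. For each $T<T^*$ there is a constant $C$ such that the following statements hold on $\R^n\times[0,T)$.
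\begin{enumerate}[(i)]
\item $|DG|/G\le C\jx/(T-t)$.
\item If $\beta\ge e^{-L\jx^2}$, then $|DG|/G\le C\jx/\sqrt{T-t}$.
\item If $\log\beta$ is locally Lipschitz and $|D\log\beta|\le L\jx$ a.e., then $|DG|/G\le C\jx$.
\item If $h$ is bounded, $\log\beta$ is bounded and Lipschitz, and $|b(x)-b(y)|\le L$ for $|x-y|\le1$, then $G$, $1/G$ and $DG$ are bounded.
\end{enumerate}
\end{thm}

Under the assumptions of \cite[Theorem 4.1]{Zawisza} we have $T^*=\infty$ and (iv) applies.

\begin{proof}
Constants may now depend on the data, on the horizon and on the solution considered, but not on the point $(x,\tau)$ or on the index $j$ below. On $B_R$, $R\ge1$, the coefficients have size $CR$.

\smallskip
{\bf Step 1.} \emph{Existence.} There is $C_0$ such that
\begin{equation}\label{quad}
\cH(\nu\jx^2)\le C_0(\nu+\nu^2)\jx^2+h\qquad\text{for all }\nu\ge0 .
\end{equation}
Suppose that $\eps,M>0$ are such that both $h+|f(0)|$ and $\log(1+\beta)$ are at most $\eps\jx^2+M$. We can always take $\eps=L$, and we can take any $\eps>0$ if $h^++\log^+\beta=o(|x|^2)$. Let $\nu'=C_0(\nu+\nu^2)+\eps$, $\nu(0)=\eps$. The explosion time $T_\eps$ of $\nu$ tends to infinity as $\eps\to0$. The function $\nu(\tau)\jx^2+M(1+\tau)$ is a supersolution for $\tau<T_\eps$.

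Let $u_j$ be given by Lemma \ref{exist}(a) for $O=B_j$ and $\varphi=\log(\beta+1/j)$. It lies below this supersolution. So $(u_j)$ is locally bounded above if $T<T_\eps$. If $\theta(k-1)>0$, the same is true for every $T$, because Lemma \ref{harnack}(a) gives local upper bounds at positive times.

Next, there is a point $x_1$ with $u_j(x_1,\tau)\ge-C-C\log^+(1/\tau)$ for large $j$. If $\beta\not\equiv0$, choose $x_1$ with $\beta(x_1)>0$ and use Lemma \ref{layer}(a). Otherwise $\theta(1-k)>0$, and Lemma \ref{harnack}(a) gives $f(u_j(0,\tau))\le C/\tau$. Applying \eqref{chain} to $(x_1,\tau/2)$ and $(x,\tau)$ we get
\begin{equation}\label{lower}
u_j(x,\tau)\ge-C\jx^2/\tau\qquad\text{for }j\ge|x|+C .
\end{equation}
Lemma \ref{exist}(b) now provides a positive solution. Note that the proof of \eqref{lower} applies equally to the logarithm $u$ of any positive solution.

\smallskip
{\bf Step 2.} \emph{Growth.} Let $u$ correspond to any positive solution with horizon $T_1$, and let $T<T_1$. We claim that
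\begin{equation}\label{upper}
u\le C\jx^2\qquad\text{in }\R^n\times(0,T].
\end{equation}
We may assume $T\ge T_1/2$. For $s\in[T_1/2,T]$, apply \eqref{chain} to $(x,s)$ and $(0,T_1)$. For smaller $s$, first apply it repeatedly to $(x,s)$ and $(x,\min(2s,T_1/2))$. This gives
\[
u(x,s)\le C\jx^2+C_1\log^+(1/s),\qquad 0<s\le T .
\]
We remove the logarithm by the iteration used for Carleson estimates (cf.\ \cite{Salsa}). Fix $x_0$, and choose $K=C\langle x_0\rangle\ge1$ such that on $B_2(x_0)$ the coefficients have size $K$ and
\begin{equation}\label{log}
\log\beta\le K^2,\qquad|f(0)|\le K^2,\qquad u(x,s)\le K^2+C_1\log^+(1/s).
\end{equation}
Suppose that $\ell=u(y,s)\ge K^2+4$, $s\le K^{-2}$ and $\overline{B_{\Gamma\sqrt s}(y)}\subset B_2(x_0)$. On $B_{\Gamma\sqrt s}(y)\times(0,s]$ consider
\[
V=\ell-4+\frac{5|x-y|^2}{\Gamma^2s}+\frac{3\tau}s .
\]
For a large $\Gamma=\Gamma(n,\Lambda)$ it is a supersolution, since
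\[
\cH V+f(V)\le\frac1s\Big(\frac{5n\Lambda+50\Lambda}{\Gamma^2}+\frac{10}\Gamma+2\Big)\le\frac3s .
\]
Moreover $V(\cdot,0)\ge\log\beta$ and $V(y,s)<u(y,s)$. Hence $u>V\ge\ell+1$ at some point of the lateral boundary.

Now suppose that $u(x_0,s_0)\ge C_2K^2$. Starting from $(x_0,s_0)$, the above produces points $(y_i,s_i)$ with $u(y_i,s_i)\ge C_2K^2+i$ and $|y_{i+1}-y_i|=\Gamma\sqrt{s_i}$. By \eqref{log},
\[
s_i\le\exp\big(-((C_2-1)K^2+i)/C_1\big).
\]
For $C_2$ large, independently of $x_0$, this ensures that $s_i\le K^{-2}$ and $\Gamma\sum\sqrt{s_i}\le1$, so the construction never stops. Then $e^u$ is unbounded on $\overline{B_1(x_0)}\times[0,T]$, contrary to its continuity. This proves \eqref{upper}.

\smallskip
{\bf Step 3.} \emph{Uniqueness.} Let $u_1,u_2$ correspond to two positive solutions with horizon $T_1$, and let $T<T_1$. By \eqref{upper}, $u_1,u_2\le M\jx^2$ for $\tau\le T$. The solution of $\nu'=C_0(\nu+\nu^2)+L$, $\nu(0)=M+1$, exists on some interval $[0,\delta]$. By \eqref{quad} and Lemma \ref{power} with $\Phi=\nu(\tau)\jx^2$, we have $u_1=u_2$ for $\tau\le\min(\delta,T)$. Repeating this with the same $\delta$ we reach $T$, and then we let $T\to T_1$.

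Define $T^*$ as the supremum of the horizons for which a positive solution exists. All assertions about $T^*$ follow. From now on $T<T^*$. The solution $u$ then extends beyond $T$, so it satisfies \eqref{upper} as well as the lower bound in \eqref{lower}.

\smallskip
{\bf Step 4.} \emph{Proof of (i) and (ii).} Apply Proposition \ref{key} at $(x,\tau)$ with $R=\jx$, $S=\tau$ and $K=C\jx$. By \eqref{lower} and \eqref{upper} we have $m\le C\jx^2/\tau$. So $|Du|^2\le C\jx^2/\tau^2$, which is (i).

In case (ii), Lemma \ref{layer}(a) on $B_{1/K}(x)$ and \eqref{ode} give $u\ge-C\jx^2$. Then $m\le C\jx^2$, and $|Du|^2\le C\jx^2/\tau$.

\smallskip
{\bf Step 5.} \emph{Proof of (iii).} Here $|\log\beta|\le C\jx^2$, so $|u|\le C\jx^2$ as in Step 4. Fix $x_0$, and put $R=\langle x_0\rangle$ and $a=\log\beta(x_0)$. Choose $K=CR\ge1$ so that on $B_R(x_0)$ the coefficients have size $K$, $|D\log\beta|\le K$ and $|u-U_a|\le K^2$. Let
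\[
\chi=M\sqrt{1+K^2|x-x_0|^2}+M'K^2\tau .
\]
Choose $M$ so that $\chi\ge|u-U_a|$ on the parabolic boundary of $B_R(x_0)\times(0,T]$. Then choose $M'$ so that $|\cH(\pm\chi)|\le M'K^2$. Neither constant depends on $x_0$. Now $U_a+\chi$ is a supersolution and $U_a-\chi$ is a subsolution, so
\begin{equation}\label{cone}
|u-U_a|\le\chi\qquad\text{in }B_R(x_0)\times[0,T].
\end{equation}
If $\tau\le K^{-2}$, then \eqref{cone} and Lemma \ref{layer}(b) on $B_{1/K}(x_0)$ give $|Du(x_0,\tau)|\le CK$.

If $\tau>K^{-2}$, apply Proposition \ref{key} at $(x_0,\tau)$ on the cylinder of radius $R\tau/T$ and height $\tau/2$. By \eqref{ode}, the oscillation of $U_a$ on $[\tau/2,\tau]$ is at most $C$. So \eqref{cone} gives $m\le CK^2\tau$, and the right side of \eqref{keyest} is at most $CK^2$.

\smallskip
{\bf Step 6.} \emph{Proof of (iv).} Comparison with functions of $\tau$ alone shows that the $u_j$ of Step 1 are uniformly bounded. Hence $u$ is bounded. Fix $(x_0,\tau_0)$. By Peano's theorem and {\it (B2)}, there is a solution of $\xi'=-b(\xi)$ on $[0,\tau_0]$ with $\xi(\tau_0)=x_0$. The function $u(\xi(\tau)+y,\tau)$ solves an equation of the form \eqref{ueq} with drift $b(\xi(\tau)+y)-b(\xi(\tau))$. For $|y|\le1$ its coefficients have a size $K\ge1$ which does not depend on $(x_0,\tau_0)$. We get $|Du(x_0,\tau_0)|\le C$ from Lemma \ref{layer}(b) if $\tau_0\le K^{-2}$, and from Lemma \ref{bounded} on $P_{1/K}(0,\tau_0)$ otherwise.
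\end{proof}

\begin{xrem}
The following examples, all with $\Sigma=I$, $b=0$ and $\theta=0$, show in what sense the theorem is sharp.

Let $A=0$. For $\beta=1$ and $h=-|x|^2/2$ we have $Du=-x\tanh\tau$, so the rate in (iii) is attained. For $\beta=1$ and $h=|x|^2/2$ we have $Du=x\tan\tau$ and $T^*=\pi/2$. For $h=0$ and compactly supported $\beta$, the heat kernel formula gives $|Du+x/\tau|\le C/\tau$, so the rate in (i) is attained.

Definiteness of $Q$ cannot be dropped. Let $Q$ be constant with $Q[e_1]=0$, and take $\beta=1$ and $h=x_1^2\sin x_1$. Suppose that a solution satisfies (iii). Its difference with a translate in a direction orthogonal to $e_1$ has at most quadratic growth, vanishes at $\tau=0$, and solves a linear equation with a drift of linear growth. So this difference is zero, and $u$ depends only on $(x_1,\tau)$. Then $u_\tau=\frac12u_{x_1x_1}+h$, whence
\[
u_{x_1}=2(1-e^{-\tau/2})\,x_1^2\cos x_1+O(1+|x_1|),
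\]
a contradiction. A negative definite $Q$ is reduced to a positive definite one by passing from $G$ to $1/G$. Thus, for $\Sigma=I$ and constant $A$, a solution satisfying (iii) exists for small $T$ and all data as in (iii) if and only if $\Sigma+A$ is definite.
\end{xrem}

\section{Extensions}

Square root and matrix valued factors live on a proper subset of $\R^n$ and degenerate at its boundary. In exponential volatility models $h$ is not polynomially bounded. To cover these cases, let $E\subset\R^n$ be any domain and assume the following.

\smallskip
{\it (C1)} The functions $\Sigma,A,b,h$ are locally $\alpha$-H\"older on $E$. The matrices $\Sigma,A$ are symmetric, $\Sigma$ is positive definite at each point, and $\kappa^{-1}\Sigma\le Q\le\kappa\Sigma$. The function $\log\beta$ is locally Lipschitz and $|\log\beta|\le L$.

{\it (C2)} There are a nonnegative $\phi\in C^2(E)$ and constants $L_1\in\R$, $L_2\ge0$ such that
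\[
h\le L+\phi,\qquad\tfrac12\Tr(\Sigma D^2\phi)+b^*D\phi\le L+L_1\phi,\qquad\tfrac12Q[D\phi]\le L_2\phi .
\]

Let $T_0\in(0,\infty]$ be the explosion time of the increasing function $\nu$ given by $\nu'=1+L_1\nu+L_2\nu^2$, $\nu(0)=0$. If $h\le L$, we take $\phi=0$ and $L_1=L_2=0$, so that $T_0=\infty$. In the example of Section 2, $h$ is bounded above when $\gamma<0$ and the interest rate is bounded below.

Fix $x\in E$ and let $\sigma=\Sigma(x)^{1/2}$. We call $K\ge1$ \emph{admissible at $x$} if the ellipsoid $x+\sigma\overline{B_{1/K}}$ lies in $E$ and all its points $x',x''$ satisfy
\begin{gather*}
|\sigma^{-1}b(x')|\le K,\qquad|h(x')|+\phi(x')\le K^2,\qquad|\log\beta(x')-\log\beta(x'')|\le K|\sigma^{-1}(x'-x'')|,\\
|\sigma^{-1}(\Sigma(x')-\Sigma(x''))\sigma^{-1}|\le\tfrac12\big(K|\sigma^{-1}(x'-x'')|\big)^\alpha .
\end{gather*}
Every sufficiently large $K$ is admissible, and so is every number larger than an admissible one.

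\begin{thm}\label{domain}
Assume {\it (C1), (C2)} and let $T<T_0$. Then \eqref{maineq} has a positive solution on $E\times[0,T]$ such that
\[
\frac{|\Sigma(x)^{1/2}DG(x,t)|}{G(x,t)}\le CK\qquad\text{whenever $t<T$ and $K$ is admissible at $x$.}
\]
The constant $C$ depends only on $n,\alpha,\kappa,k,\theta,L,L_1,L_2,T$. If $h\le L$, then $G$ is bounded and $C$ does not depend on $T$. If in addition some $W\in C^2(E)$, $W\ge1$, has compact sublevel sets and satisfies $\frac12\Tr(\Sigma D^2W)+b^*DW\le LW$, then $G$ is the only bounded positive solution.
\end{thm}

\begin{proof}
Fix $s_0\in(0,1]$ with $T+s_0<T_0$, taking $s_0=1$ if $\phi=0$. The function
\[
\Phi(x,\tau)=L+\nu(\tau)\phi(x)+\int_0^\tau\big(L+L\nu(s)+|f(0)|\big)\,ds
\]
is nonnegative and nondecreasing in $\tau$, and $\Phi_\tau\ge\cH\Phi+|f(0)|$. Let $u_j$ be given by Lemma \ref{exist}(a) up to time $T+s_0$, for domains $O_j\uparrow E$ and $\varphi=\log\beta$. Then $u_j\le\Phi$, and Lemma \ref{layer}(a) gives local lower bounds. By Lemma \ref{exist}(b) a subsequence converges to a solution $u$.

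We next bound the time increments of $u$. Let $0<s\le s_0$. Put $\lambda=\nu(s)/\nu(s_0)\le Cs$, except that $\lambda=0$ if $\phi=0$. For $\tau\le T$ define
\[
V=(1-\lambda)u_j(x,\tau)+\lambda\Phi(x,\tau+s_0)+M,\qquad M=2L+\int_0^{s_0}\big(L+L\nu+|f(0)|\big).
\]
Then $V\ge u_j$. By the convexity of $\cH$,
\[
V_\tau-\cH V\ge(1-\lambda)f(u_j)+\lambda|f(0)|\ge f(V).
\]
The last inequality holds for $k\ge1$ because $f(V)\le f(u_j)\le0$. It holds for $k<1$ because $f$ is then convex and nonincreasing, and $\Phi\ge0$.

We also have $V(\cdot,0)\ge\Phi(\cdot,s)\ge u_j(\cdot,s)$, and $V\ge\log\beta$ on the lateral boundary. The equation is autonomous, so comparison gives $u_j(x,\tau+s)\le V(x,\tau)$. In the limit,
\begin{equation}\label{shift}
u(x,\tau+s)-u(x,\tau)\le M+\lambda\big(\Phi(x,\tau+s_0)-u(x,\tau)\big).
\end{equation}

Let $K$ be admissible at $x$. Replacing it by $K/\sqrt{s_0}$, we may assume $K^{-2}\le s_0$. The function $\hat u(y,\tau)=u(x+\sigma y,\tau)$ solves \eqref{ueq} with coefficients $\sigma^{-1}\Sigma\sigma^{-1}$, $\sigma^{-1}Q\sigma^{-1}$, $\sigma^{-1}b$ and $h$. They have size $K$ on $B_{1/K}$, with $\Lambda=2\kappa$ and $\omega(r)=r^\alpha$. Since $D\hat u=\sigma Du$, we must show that $|D\hat u(0,\tau)|\le CK$.

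For $\tau\le K^{-2}$ we have $\nu(\tau)\phi\le C$ on the ellipsoid. So $\hat u\le C$, and Lemma \ref{layer}(b) gives the bound.

For $\tau>K^{-2}$ we apply Lemma \ref{increment} on $P_{1/(2K)}(0,\tau)$. It suffices to check that the right side of \eqref{shift} is at most $C$ there, for $s\le K^{-2}$. If $\phi=0$, it equals $M$, and no constant used depends on $T$. Otherwise $\lambda\le CK^{-2}$ and $\Phi\le CK^2$, while $\hat u\ge-CK^2$ by Lemma \ref{layer}(a).

Finally, if $h\le L$, then $u\le\Phi$ shows that $G$ is bounded. The function $\Psi=\kappa^{-1}\log W+2L\tau$ satisfies $\Psi_\tau\ge\cH\Psi$, because $Q\le\kappa\Sigma$. Uniqueness follows from Lemma \ref{power}.
\end{proof}

For instance, let $\beta=1$. For a Heston type factor, with $E=(0,\infty)$, $\Sigma=x$ and $|b|+|h|\le C(1+x)$, one can take $\phi=Cx$ and $K=C(\sqrt x+1/\sqrt x)$. This gives $|G_x|/G\le C(1+1/x)$ for $T<T_0$ and every $A$ allowed by {\it (C1)}. If $E=\R$, $\Sigma=1$, $|b|\le Ce^{|x|}$ and $-Ce^{2|x|}\le h\le C$, then $|G_x|/G\le Ce^{|x|}$ uniformly in the horizon.

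Our second extension concerns coefficients which depend on the time to maturity $\tau=T-t$.

\begin{thm}
Let $\Sigma,A,b,h$ and their $\tau$-derivatives be locally H\"older continuous on $\R^n\times[0,\infty)$, with
\[
|\Sigma_\tau|+|A_\tau|+\jx^{-1}|b_\tau|+\jx^{-2}|h_\tau|\le L .
\]
Then Theorem \ref{main} remains true, provided that its hypotheses hold uniformly in $\tau$.
\end{thm}

\begin{proof}
Lemma \ref{power} and the results of Section 3 do not use autonomy. In the proof of Theorem \ref{main} it served only to guarantee \eqref{time}. The cylinders in Steps 4 and 5 have height at most $T$, and on them $\jx\le CK$. So \eqref{time} holds with $M=CLT$. In Step 6 one takes $\xi'=-b(\xi,\tau)$.
\end{proof}

\end{document}
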